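\documentclass[11pt]{article}
\usepackage{times,fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\BE}{\mathcal{E}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\br}{\mathrm{br}}
\newcommand{\dc}{\mathrm{dc}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\trace}{\mathrm{trace}}
\newcommand{\td}{\hat{\Delta}}
\newcommand{\pb}{\bar{p}}
\newcommand{\te}{\tilde{\epsilon}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}{TS$^3$}

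\title{Posterior Sampling for Non-Linear Reinforcement Learning:\\
A Short Proof by Comparison with an Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimistic posterior sampling is sample-efficient for Reinforcement Learning (RL) with non-linear function approximation and infinitely many actions, provided that the Bellman rank is low and the Bellman errors are linearly embeddable. Agarwal and Zhang (2022) proved this for their algorithm \alg{} through a long analysis of two coupled posteriors that learn at different rates. We give a short, self-contained proof of their theorem, for the same algorithm, assumptions and parameter range. At the prescribed learning rate, the posterior of \alg{} is, with high probability, within a constant factor of an oracle posterior that knows the Bellman operator. The oracle is ordinary exponential weights, and its guarantee transfers to \alg{} because regret and squared error are non-negative. No convergence analysis of the inner posterior is needed.
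\end{abstract}

\section{Introduction}

Value-based RL would be close to online regression if the learner could estimate a squared Bellman error from a single transition. The squared temporal difference (TD) error overestimates it by a variance that depends on the candidate function, and the standard remedy is to estimate this variance with a second regression \citep{antos}. The \alg{} algorithm of \citet{az} runs both regressions online. An outer posterior over value functions $f$ moves slowly, while for each $f$ a faster inner posterior fits the Bellman backup of $f$. Their main theorem gives one sample complexity guarantee that covers both finite action problems of low Bellman rank and linear MDPs with infinitely many actions.

Most of their proof goes into showing that the inner posterior predicts well on average over the moving outer posterior. The drift of the outer posterior is bounded in terms of the inner error, the outer error and the regret itself, and the resulting inequalities are solved together. Later work adapts this scheme \citep{foster} and streamlines it \citep{liu}, but retains the two timescales and treats different algorithms. This leaves a natural question:
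\begin{center}
\emph{Can the guarantee for \alg{} be proved without analyzing how the two posteriors interact?}
\end{center}

We show that it can. Summed over all rounds, the inner loop changes the log-weight of each $f$, relative to an exact noise correction, by at most the outer learning rate times the complexity of the function class. The hypothesis of the theorem says that this product is $\order(1)$. So the inner loop costs only a constant factor in the posterior density.

\paragraph{Our Contributions.}
\begin{enumerate}
\item We prove the main theorem of \citet{az} in full, with explicit constants. This includes contexts, infinite function classes, general priors and infinite dimensional embeddings. Beyond elementary inequalities, the proof uses only Hoeffding's lemma.
\item We replace the inner loop analysis by one density comparison (Proposition~\ref{prop:compare}), which follows from a telescoping sum and Markov's inequality. The other two steps, decoupling and a one-timescale potential argument, follow \citet{zhang} and \citet{az}. We prove both here.
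\item We show that a few more lines recover their theorem on experimental design, and allow the inner posterior to be replaced by exact minimization, an option they set aside because it destabilized their analysis.
\end{enumerate}
Appendix~\ref{sec:related} compares the proofs and gives the origin of each ingredient.

\section{Setting}

We use the episodic contextual MDP of \citet{az}. An episode starts from a context $x^1\sim\cD$. At step $h\in[H]$ the agent sees $x^h\in\mathcal X$, plays $a^h\in\mathcal A$, receives $r^h\ge0$ and moves to $x^{h+1}$. The rewards satisfy $\sum_h r^h\le1$. Each state records its step $h$ and the context $x^1$, so one function on $\mathcal X\times\mathcal A$ describes all steps.

The learner has a class $\cF$ of functions $\mathcal X\times\mathcal A\to[0,1]$. Write $\pi_f$ for the greedy policy of $f$, and $f(x)=\max_a f(x,a)$, with $f(x^{H+1})=0$. The Bellman operator and the Bellman residuals are
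\[
\cT f(x^h,a^h)=\E[r^h+f(x^{h+1})\mid x^h,a^h],\qquad \BE_f=f-\cT f .
\]
The operator $\cT$ is non-expansive in the supremum norm, and its fixed point is the optimal value function $Q_\star$. As usual, maxima over actions are taken to be attained and all quantities to be measurable.

\begin{assumption}[Realizability]\label{ass:real}
$Q_\star\in\cF$.
\end{assumption}

\begin{assumption}[Completeness]\label{ass:complete}
$\cT f\in\cF$ for every $f\in\cF$.
\end{assumption}

The regret and the optimism of $f$ at a context are
\[
\regret(f,x^1)=Q_\star(x^1)-\E_{\pi_f}\Big[\sum_{h=1}^H r^h\,\Big|\,x^1\Big]\in[0,1],
\qquad
\Delta f(x^1)=f(x^1)-Q_\star(x^1)\in[-1,1].
\]

\section{Structural Conditions}

The two conditions of \citet{az} factor the Bellman residual over roll-in policies and over actions. The factors take values in Hilbert spaces and are not known to the learner.

\begin{assumption}[Generalized Bellman decomposition]\label{ass:rank}
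For each $h$ there are maps $\psi^{h-1}$ and $u^h$, with $\|u^h\|\le B_1$, such that for all $f,f'\in\cF$ and $x^1$,
\[
\E_{x^h\sim\pi_{f'}|x^1}\,\BE_f(x^h,\pi_f(x^h))=\ip{u^h(f,x^1)}{\psi^{h-1}(f',x^1)} .
\]
\end{assumption}

\begin{assumption}[Linearly embeddable Bellman error]\label{ass:embed}
For each $h$ there are maps $\phi^h$ and $w^h$, with $\|w^h\|\le B_2$, such that for all $f\in\cF$, $x^h$ and $a^h$,
\[
\BE_f(x^h,a^h)=\ip{w^h(f,x^h)}{\phi^h(x^h,a^h)} .
\]
\end{assumption}

\begin{definition}[Effective dimensions]\label{def:dim}
For a family $\mathcal V$ of random vectors $v$ with second moment operators $\Sigma_v=\E[v\otimes v]$, and for $\epsilon>0$, let
\[
K(\tau)=\sup_{v\in\mathcal V}\trace\big((\Sigma_v+\tau I)^{-1}\Sigma_v\big),
\qquad
d_{\mathcal V}(\epsilon)=\inf\{K(\tau):\ \tau>0,\ \tau K(\tau)\le\epsilon^2\}.
\]
Let $\br^{h-1}(\epsilon)$ be this number for the vectors $\psi^{h-1}(f,x^1)$, and $\dc^h(\epsilon)$ for the vectors $\phi^h(x^h,\pi_f(x^h))$. In both cases $f\sim p$, and the family ranges over all distributions $p$ on $\cF$ and all values of $x^1$ or $x^h$. Set $\br(\epsilon)=\sum_{h=1}^H\br^{h-1}(\epsilon)$ and $\dc(\epsilon)=\sum_{h=1}^H\dc^h(\epsilon)$.
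\end{definition}

In $\mathbb R^d$ we have $d_{\mathcal V}(\epsilon)\le d$ for every $\epsilon>0$, so one may let $\epsilon\to0$.

\section{The \alg{} algorithm}

The algorithm takes a prior $p_0$ on $\cF$, learning rates $\eta,\gamma$ and an optimism coefficient $\lambda$. It stores one transition $(x_s,a_s,r_s,x'_s)$ in each round $s$, and $S_t$ denotes the first $t$ of these. The TD error is
\[
\td_s(g,f)=g(x_s,a_s)-r_s-f(x'_s).
\]
The inner posterior, the loss and the outer posterior are
\begin{align*}
q_t(g\mid f)&\propto p_0(g)\exp\Big(-\gamma\sum_{s<t}\td_s(g,f)^2\Big),\\
L_t(f)&=\eta\,\td_t(f,f)^2+\frac\eta\gamma\ln\E_{g\sim q_t(\cdot\mid f)}\exp\big(-\gamma\td_t(g,f)^2\big),\\
p_t(f)&\propto p_0(f)\exp\Big(\sum_{s<t}\big[\lambda f(x_s^1)-L_s(f)\big]\Big).
\end{align*}
In round $t=1,\dots,T$, a context $x_t^1\sim\cD$, a uniform step $h_t\in[H]$ and two functions $f_t,f'_t\sim p_t$ are drawn independently. The agent follows $\pi_{f_t}$ before step $h_t$, switches to $\pi_{f'_t}$ at step $h_t$, and stores the transition made at that step. The output is $\pi_{f_1},\dots,\pi_{f_T}$.

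\section{Main Results}

The size of $\cF$ enters through a prior mass and a covering number, both assumed finite.

\begin{definition}\label{def:kappa}
Fix $\epsilon>0$. Let $\cF(\epsilon,f)=\{g\in\cF:\|g-\cT f\|_\infty\le\epsilon\}$, and let $f^{(1)},\dots,f^{(N)}\in\cF$ be an $\epsilon$-cover of $\cF$ in $\|\cdot\|_\infty$, where $N\ge2$.\footnote{Taking $N\ge2$ plays no role in the explicit bound~\eqref{eq:explicit}. Some such convention is implicit in~\eqref{eq:main}: if $\kappa=\kappa'=0$, its right side can tend to $0$ with $\lambda$, while the regret of the first round does not depend on $\lambda$.} Set
\[
\kappa=\sup_{f\in\cF}\,-\ln p_0(\cF(\epsilon,f)),\qquad \kappa'=\ln N .
\]
\end{definition}

Fix any $\epsilon_1,\epsilon_2>0$. As in \citet{az}, define
\[
\te(\alpha)=\inf_{\mu>0}\Big[8\alpha\,\dc(\epsilon_2)H\mu^2+2\mu H\epsilon_2B_2+\mu^{-1}\br(\epsilon_1)+\epsilon_1HB_1\Big].
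\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:real}--\ref{ass:embed} hold, let $0<\gamma\le1/2$ and $0<\lambda\le\eta\le1/4$, and put
\[
\rho=\exp\Big(\frac\eta\gamma(\kappa+\kappa'+\ln T)+16\eta\epsilon T\Big).
\]
Then \alg{} satisfies
\begin{equation}\label{eq:explicit}
\E\sum_{t=1}^T\regret(f_t,x_t^1)\le\rho\Big(\frac{\kappa+9\eta\epsilon T}{\lambda}+2\lambda T+2\Big)+\rho^3\,\te(\lambda/\eta)\,T .
\end{equation}
In particular, if $\gamma=0.1$, $\lambda\le\eta\le0.1/(\kappa+\kappa'+\ln T)$ and $\epsilon=\order(1/T)$, then
\begin{equation}\label{eq:main}
\E\sum_{t=1}^T\regret(f_t,x_t^1)=\order\Big(\frac{\kappa+\kappa'}{\lambda}+\lambda T+\te(\lambda/\eta)\,T\Big).
\end{equation}
\end{theorem}

The bound~\eqref{eq:main} is the main theorem of \citet[Section~5]{az}, with the value $0.1$ for their unspecified universal constant.

For example, let $|\cF|=N$ with a uniform prior, and suppose that $\br\le d_1$ and $\dc\le d_2$ at all scales, where $d_1,d_2\ge1$. Then $\te(\alpha)=\order((\alpha Hd_1^2d_2)^{1/3})$ as $\epsilon_1,\epsilon_2\to0$. Write $\ell=\ln(NT)$. For $T\ge55\ell^2$, the choices $\eta=0.05/\ell$ and $\lambda=\ell^{1/2}(Hd_1^2d_2T^3)^{-1/4}$ give an average regret of $\order(\ell^{1/2}(Hd_1^2d_2/T)^{1/4})$.

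\section{Experimental Design and Exact Minimization}

The proof also covers two variants of the algorithm. For the first, suppose that $\phi^h$ is known and that each set $\{\phi^h(x,a):a\in\mathcal A\}$ is compact in $\mathbb R^{d_2}$. By the theorem of \citet{kw}, a $G$-optimal design $\sigma_x$ on $\mathcal A$ satisfies
\begin{equation}\label{eq:design}
\ip{w}{\phi^h(x,a)}^2\le d_2\,\E_{a'\sim\sigma_x}\ip{w}{\phi^h(x,a')}^2\qquad\text{for all $w$ and $a$.}
\end{equation}
The algorithm TS$^2$-D of \citet{az} draws $a_t\sim\sigma_{x_t}$ in place of using $f'_t$. The second variant has no inner posterior. It defines $p_t$ with $\sum_{s<t}L_s(f)$ replaced by the minimax loss of \citet{antos},
\begin{equation}\label{eq:hard}
\eta\Big(\sum_{s<t}\td_s(f,f)^2-\inf_{g\in\cF}\sum_{s<t}\td_s(g,f)^2\Big).
\end{equation}

\begin{corollary}\label{cor:variants}
Under the hypotheses of~\eqref{eq:main}:
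\begin{enumerate}
\item[(a)] TS$^2$-D satisfies~\eqref{eq:main} with $\te(\alpha)$ replaced by $\alpha Hd_2\,\br(\epsilon_1)+\epsilon_1HB_1$.
\item[(b)] \alg{} with the loss~\eqref{eq:hard} satisfies~\eqref{eq:main}.
\end{enumerate}
\end{corollary}

Part (a) is the theorem in Section~6 of \citet{az}. Both parts are proved in Appendix~\ref{sec:variants}.

\section{Proof of Theorem~\ref{thm:main}}

We state three propositions and derive the theorem from them. Their proofs, in Appendices~\ref{sec:decouple} and~\ref{sec:online}, do not depend on one another.

A learner who knew $\cT$ could subtract the squared noise from the squared TD error exactly. It would use the excess loss and the \emph{oracle posterior}
\[
\delta_s(g,f)=\td_s(g,f)^2-\td_s(\cT f,f)^2,
\qquad
\pb_t(f)=\frac{p_0(f)}{Z_t}\exp\Big(\sum_{s<t}\big[\lambda\Delta f(x_s^1)-\eta\delta_s(f,f)\big]\Big),
\]
where $Z_t$ is the normalizing constant. We compute $\pb_t$ from the data that \alg{} collects. It is never used to act.

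\begin{proposition}[Comparison]\label{prop:compare}
For each $t\le T$, with probability at least $1-1/T$ over $S_{t-1}$, we have $\rho^{-1}\pb_t\le p_t\le\rho\,\pb_t$ as measures on $\cF$.
\end{proposition}

For a distribution $q$ on $\cF$, let $\nu_q$ be the law of $(x^h,\pi_{f''}(x^h))$, where $x^1\sim\cD$, a uniform $h\in[H]$ and $f',f''\sim q$ are independent, and $x^h\sim\pi_{f'}|x^1$. Thus $(x_t,a_t)\sim\nu_{p_t}$ given $S_{t-1}$. With $f\sim p$ drawn independently of everything else, define
\[
\Reg(p)=\E_{f,x^1}\regret(f,x^1),\qquad
\Opt(p)=\E_{f,x^1}\Delta f(x^1),\qquad
\Err(p,q)=\E_{f}\,\E_{(x,a)\sim\nu_q}\BE_f(x,a)^2 .
\]

\begin{proposition}[Decoupling]\label{prop:decouple}
For every distribution $p$ on $\cF$ and every $\alpha>0$,
\[
\Reg(p)\le\frac{1}{4\alpha}\Err(p,p)-\Opt(p)+\te(\alpha).
\]
\end{proposition}

\begin{proposition}[Oracle convergence]\label{prop:oracle}
The quantities $A_t=\frac{\eta}{4\lambda}\Err(\pb_t,p_t)-\Opt(\pb_t)$ satisfy
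\[
\E\sum_{t=1}^TA_t\le\frac{\kappa+9\eta\epsilon T}{\lambda}+2\lambda T .
\]
\end{proposition}

The order in which we combine these matters. A bound on the density ratio gives multiplicative control only for non-negative integrands, and $\Delta f$ has no fixed sign. We therefore pass to the oracle \emph{before} decomposing the regret, so that the optimism is only ever evaluated under $\pb_t$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that the event of Proposition~\ref{prop:compare} holds in round $t$. Regret is non-negative, so $\Reg(p_t)\le\rho\,\Reg(\pb_t)$. The law $\nu_q$ uses two independent draws from $q$, so $\nu_{\pb_t}\le\rho^2\nu_{p_t}$ and hence $\Err(\pb_t,\pb_t)\le\rho^2\Err(\pb_t,p_t)$. Apply Proposition~\ref{prop:decouple} to $\pb_t$ with $\alpha=\rho^2\lambda/\eta$. Since $\te(\rho^2\lambda/\eta)\le\rho^2\te(\lambda/\eta)$, we get
\[
\Reg(p_t)\le\rho\,\Reg(\pb_t)\le\rho A_t+\rho^3\te(\lambda/\eta).
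\]
If the event fails, then $\Reg(p_t)\le1\le\rho(A_t+2)$, because $A_t\ge-1$. As $f_t$ and $x_t^1$ are independent given $S_{t-1}$,
\[
\E\,\regret(f_t,x_t^1)=\E\,\Reg(p_t)\le\rho\,\E A_t+\rho^3\te(\lambda/\eta)+2\rho/T .
\]
Summing over $t$ and using Proposition~\ref{prop:oracle} gives~\eqref{eq:explicit}.

Under the hypotheses of~\eqref{eq:main}, $\kappa'\ge\ln2$ gives $\eta\le1/4$. Also $\rho=\order(1)$ and $9\eta\epsilon T/\lambda+2=\order(\kappa'/\lambda)$. So~\eqref{eq:main} follows from~\eqref{eq:explicit}.
\end{proof}

\section{Conclusion and Discussion}

The small outer learning rate of \alg{} keeps its posterior within a constant factor of one that has no double sampling bias. Once this is seen, the analysis reduces to that of Feel-Good Thompson Sampling with two decoupling steps. The comparison uses nothing about how actions are chosen, so it may help with other algorithms built on a minimax Bellman loss. Our argument does not improve the $T^{-1/4}$ rate. Nor does it allow a constant $\eta$, for which $\rho$ would be exponential in $\kappa+\kappa'$.

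\appendix

\section{Related Work}\label{sec:related}

\paragraph{Two timescale analyses.}
\citet[Appendix~H]{az} track a relative entropy of the inner posterior, averaged over the outer posterior. A direct bound on its drift gives only a $T^{-1/8}$ rate. They reach $T^{-1/4}$ with eight further lemmas, which lead to an inequality in which the inner error, the outer error and the regret all appear. Our proof has no counterpart to this potential, its drift, or the inner error. We do keep one of their estimates: \eqref{eq:sandwich} below is essentially their uniform bound on the relative entropy, with the same covering proof. They use it to bound a factor in the drift. What is new here is to read it as a bound on $dp_t/d\pb_t$ and to apply that bound directly to the regret.

\citet{foster} adapt the two timescale update to the decision-estimation framework and obtain $T^{2/3}$ regret for Bellman-complete problems. \citet{liu} improve this to $\sqrt T$ with a simpler analysis, the simplest earlier treatment that we know of. They do so by redesigning the two timescale procedure, so their result concerns a different algorithm. We know of no earlier proof of the theorem for \alg{} other than the original one.

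\paragraph{Posterior sampling.}
The optimistic term, the decoupling method and the potential argument behind Proposition~\ref{prop:oracle} come from \citet{zhang}. \citet{li} give high-probability versions for contextual bandits. Proposition~\ref{prop:decouple} is the two-stage decoupling of \citet{az}, which starts from the regret identity of \citet{jiang}. We only merge its two stages into one lemma. The fact that a bounded change of potential changes a Gibbs measure by a bounded factor is classical, and underlies both the perturbation lemma of \citet{hs} and the exponential mechanism of \citet{mt}.

\paragraph{Minimax objectives in RL.}
The loss~\eqref{eq:hard} is due to \citet{antos}, and uniform bounds on its inner minimum appear in the analysis of GOLF \citep{jin}. \citet{dann} use a soft minimum with $\gamma=\eta$ and rewrite their posterior in terms of the excess loss $\delta_s$. Identity~\eqref{eq:ratio} is the same rewriting for \alg{}. With $\gamma=\eta$ the soft minimum is not an $\order(1)$ perturbation, and their analysis proceeds differently.

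\section{Proofs of decoupling results}\label{sec:decouple}

\begin{lemma}\label{lem:cs}
Let $(u,v)$ be a random pair with $\|u\|\le B$ and $v\in\mathcal V$, and let $v'$ be a copy of $v$ independent of $u$. For all $\mu,\epsilon'>0$,
\[
\E|\ip uv|\le\mu\,\E\ip{u}{v'}^2+\frac{d_{\mathcal V}(\epsilon')}{4\mu}+\epsilon'B .
\]
\end{lemma}

\begin{proof}
Take $\tau>0$ with $\tau K(\tau)\le\epsilon'^2$, and let $M=\Sigma_v+\tau I$. By Cauchy--Schwarz,
\[
\E|\ip uv|\le\sqrt{\E\ip{u}{Mu}\;\E\ip{v}{M^{-1}v}}
\le\sqrt{\big(\E\ip{u}{v'}^2+\tau B^2\big)K(\tau)}
\le\sqrt{K(\tau)\,\E\ip{u}{v'}^2}+\epsilon'B .
\]
Now use $\sqrt{yz}\le\mu y+z/(4\mu)$ and take the infimum over $\tau$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:decouple}]
Along a trajectory of $\pi_f$, the residual $\BE_f(x^h,a^h)$ is the conditional mean of $f(x^h)-r^h-f(x^{h+1})$. Summing over $h$ gives
\begin{equation}\label{eq:value}
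\regret(f,x^1)+\Delta f(x^1)=\sum_{h=1}^H\E_{x^h\sim\pi_f|x^1}\BE_f(x^h,\pi_f(x^h)).
\end{equation}
Let $f,f',f''\sim p$ be independent and $\mu,\mu'>0$. Fix $x^1$ and $h$, and apply Lemma~\ref{lem:cs} to the pair $(u^h(f,x^1),\psi^{h-1}(f,x^1))$. By Assumption~\ref{ass:rank}, the mean over $f$ of the $h$-th term in~\eqref{eq:value} is at most
\begin{equation}\label{eq:first}
\mu\,\E_{f,f'}\Big(\E_{x^h\sim\pi_{f'}|x^1}\BE_f(x^h,\pi_f(x^h))\Big)^2+\frac{\br^{h-1}(\epsilon_1)}{4\mu}+\epsilon_1B_1 .
\end{equation}
Completeness gives $|\BE_f|\le1$, so the first term is at most $\mu\,\E_{f'}\E_{x^h\sim\pi_{f'}|x^1}\E_f|\BE_f(x^h,\pi_f(x^h))|$. Now fix $x^h$ and apply Lemma~\ref{lem:cs} to the pair $(w^h(f,x^h),\phi^h(x^h,\pi_f(x^h)))$. By Assumption~\ref{ass:embed},
\[
\E_f|\BE_f(x^h,\pi_f(x^h))|\le\mu'\,\E_{f,f''}\BE_f(x^h,\pi_{f''}(x^h))^2+\frac{\dc^h(\epsilon_2)}{4\mu'}+\epsilon_2B_2 .
\]
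Substitute this, sum over $h$ and average over $x^1$:
\[
\Reg(p)+\Opt(p)\le\mu\mu'H\,\Err(p,p)+\frac{\mu\,\dc(\epsilon_2)}{4\mu'}+\mu H\epsilon_2B_2+\frac{\br(\epsilon_1)}{4\mu}+\epsilon_1HB_1 .
\]
Choose $\mu'=1/(4\alpha\mu H)$. The first term becomes $\Err(p,p)/(4\alpha)$ and the second becomes $\alpha\,\dc(\epsilon_2)H\mu^2$. The infimum over $\mu$ of the sum of the last four terms is at most $\te(\alpha)$.
\end{proof}

\section{Analysis of the oracle posterior}\label{sec:online}

\subsection{Properties of the excess loss}

Let $f,f',g\in\cF$. All TD errors lie in $[-2,1]$, where $z\mapsto z^2$ is $4$-Lipschitz. Replacing $f$ by $f'$ moves $\td_t(g,f)$ by at most $\|f-f'\|_\infty$, and $\td_t(\cT f,f)$ by at most twice that. Hence
\begin{equation}\label{eq:lip}
|\delta_t(g,f)|\le4\|g-\cT f\|_\infty,\qquad
|\delta_t(g,f)-\delta_t(g,f')|\le12\|f-f'\|_\infty .
\end{equation}
Next, $\delta_t(g,f)=b^2+2b\xi$, where $b=(g-\cT f)(x_t,a_t)$ and $\xi=\td_t(\cT f,f)$. Given $(S_{t-1},x_t,a_t)$, the variable $\xi$ has mean zero and lies in an interval of length $2$. By Hoeffding's lemma, the conditional mean of $e^{z\xi}$ is at most $e^{z^2/2}$ for all real $z$. So for every $\theta>0$,
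\begin{equation}\label{eq:mgf}
\E\big[e^{-\theta\delta_t(g,f)}\,\big|\,S_{t-1},x_t,a_t\big]\le e^{-\theta(1-2\theta)b^2}.
\end{equation}

\subsection{Comparison with the oracle}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
Let
\[
W_t(f)=\E_{g\sim p_0}\exp\Big(-\gamma\sum_{s<t}\delta_s(g,f)\Big),\qquad\text{so that } W_1(f)=1.
\]
The term $\td_s(\cT f,f)^2$ does not depend on $g$. Subtracting it from every squared TD error therefore changes neither the inner posterior nor the loss, and
\[
L_s(f)=\eta\,\delta_s(f,f)+\frac\eta\gamma\ln\frac{W_{s+1}(f)}{W_s(f)} .
\]
The logarithms telescope when we sum over $s<t$. Since $Q_\star(x_s^1)$ does not depend on $f$, we obtain
\begin{equation}\label{eq:ratio}
\frac{dp_t}{d\pb_t}(f)=\frac{W_t(f)^{-\eta/\gamma}}{\E_{f'\sim\pb_t}W_t(f')^{-\eta/\gamma}} .
\end{equation}
As $\gamma\le1/2$, iterating~\eqref{eq:mgf} gives $\E W_t(f^{(j)})\le1$ for each element of the cover. By Markov's inequality, $\sum_jW_t(f^{(j)})\le NT$ with probability at least $1-1/T$. On this event, every $f\in\cF$ satisfies
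\begin{equation}\label{eq:sandwich}
e^{-\kappa-4\gamma\epsilon T}\le W_t(f)\le NT\,e^{12\gamma\epsilon T}.
\end{equation}
For the lower bound, restrict $g$ to $\cF(\epsilon,f)$ and use the first part of~\eqref{eq:lip}. For the upper bound, replace $f$ by the nearest $f^{(j)}$ and use the second part. The ratio of the two ends of~\eqref{eq:sandwich} is $\rho^{\gamma/\eta}$, so the density~\eqref{eq:ratio} lies in $[\rho^{-1},\rho]$.
\end{proof}

\subsection{Convergence of the oracle}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
We have $Z_1=1$ and
\[
Z_{t+1}/Z_t=\E_{f\sim\pb_t}\exp\big(\lambda\Delta f(x_t^1)-\eta\delta_t(f,f)\big).
\]
Put $b=\BE_f(x_t,a_t)$ and $z=\lambda\Delta f(x_t^1)-\eta b^2/2$, and recall that $x_t$ determines $x_t^1$. Since $\lambda\le\eta\le1/4$, we have $|z|\le1$ and $z^2\le2\lambda^2+\eta b^2/4$. Use $\ln y\le y-1$, then~\eqref{eq:mgf} with $\theta=\eta$, and then $e^z-1\le z+z^2$:
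\[
\E\Big[\ln\frac{Z_{t+1}}{Z_t}\,\Big|\,S_{t-1}\Big]
\le\E\big[\E_{f\sim\pb_t}(e^z-1)\,\big|\,S_{t-1}\big]
\le\lambda\,\Opt(\pb_t)-\frac\eta4\Err(\pb_t,p_t)+2\lambda^2
=-\lambda A_t+2\lambda^2 .
\]
Summing over $t$ gives $\lambda\,\E\sum_tA_t\le-\E\ln Z_{T+1}+2\lambda^2T$.

It remains to bound $Z_{T+1}$ from below. By realizability, $\cF(\epsilon,Q_\star)$ has prior mass at least $e^{-\kappa}$. Each $f$ in this set has $\|f-Q_\star\|_\infty\le\epsilon$, and hence $\|f-\cT f\|_\infty\le2\epsilon$. By~\eqref{eq:lip}, such an $f$ satisfies $\lambda\Delta f(x_s^1)-\eta\delta_s(f,f)\ge-\lambda\epsilon-8\eta\epsilon\ge-9\eta\epsilon$ in every round. Therefore $-\ln Z_{T+1}\le\kappa+9\eta\epsilon T$.
\end{proof}

\section{Proof of Corollary~\ref{cor:variants}}\label{sec:variants}

\begin{proof}
(a) Redefine $\nu_q$ so that the action is drawn from $\sigma_{x^h}$. Propositions~\ref{prop:compare} and~\ref{prop:oracle} are unaffected, and $\pb_t\le\rho p_t$ still implies $\nu_{\pb_t}\le\rho^2\nu_{p_t}$. Applying Jensen's inequality and~\eqref{eq:design} to the first term of~\eqref{eq:first} gives
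\[
\Reg(p)+\Opt(p)\le\mu Hd_2\,\Err(p,p)+\frac{\br(\epsilon_1)}{4\mu}+\epsilon_1HB_1 .
\]
With $\mu=1/(4\alpha Hd_2)$, this is Proposition~\ref{prop:decouple} for the new $\te$. The proof of Theorem~\ref{thm:main} now applies unchanged.

(b) Keep $\gamma=0.1$ as a parameter of the analysis. Identity~\eqref{eq:ratio} holds with
\[
W_t(f)=\sup_{g\in\cF}\exp\Big(-\gamma\sum_{s<t}\delta_s(g,f)\Big).
\]
Taking $g=\cT f$ shows that $W_t(f)\ge1$. Since $\delta_s$ is $4$-Lipschitz in $g$ and $12$-Lipschitz in $f$,
\[
W_t(f)\le e^{16\gamma\epsilon T}\sum_{i,j\le N}\exp\Big(-\gamma\sum_{s<t}\delta_s(f^{(i)},f^{(j)})\Big).
\]
By~\eqref{eq:mgf} and Markov's inequality, the double sum is at most $N^2T$ with probability at least $1-1/T$. So Proposition~\ref{prop:compare} holds with $\ln\rho=(\eta/\gamma)(2\kappa'+\ln T)+16\eta\epsilon T=\order(1)$, and the rest of the proof is unchanged.
\end{proof}

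\end{document}
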